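# Sharp conditions for fusing the categories of many explanatory variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gertheiss and Tutz (2010) proved an oracle property for the fusion of categories when the numbers of factors and levels, and the coefficients, are fixed. Here all of them may vary with the sample size, and class and cluster sizes are arbitrary. Under a restricted eigenvalue condition, the minimax probability of selecting a wrong model is bounded above and below by the same explicit function of the class sizes. The upper bound is attained in polynomial time. The separations in the two bounds differ by a constant factor, which tends to one for nearly orthogonal factors. This gives the exact threshold for the oracle property, including its constant. The usual adaptive weights are shown to miss this threshold by a polynomial factor.

## 1. Introduction

Since the Lasso [Tibshirani (1996)] and its adaptive version [Zou (2006)], sparse estimators have often been judged by the oracle property: they should find the true model and estimate its coefficients as if it were known. With categorical predictors, a model consists of a set of relevant factors and a partition of the levels of each.

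Building on Bondell and Reich (2009), Gertheiss and Tutz (2010) studied least squares with the penalty

$$
\lambda\sum_{i>j}w_{ij}|\beta_i-\beta_j|,\qquad w_{ij}\propto|\hat\beta_i^{(LS)}-\hat\beta_j^{(LS)}|^{-1}.\tag{1}
$$

Their Proposition 1 gives consistent clustering and asymptotic normality. It assumes a fixed number of levels, fixed coefficients, and a positive limiting share of the sample for every level. For predictors such as postal codes or diagnoses, this leaves two questions:

- How far apart must distinct coefficients be, given the class sizes, for the true model to be identifiable from the data?
- Can this limit be reached efficiently, even with more factors than observations?

Later work gives answers up to constants. Maj-Kańska, Pokarowski and Prochenka (2015) merge levels by agglomerative clustering of least squares statistics. The SCOPE estimator of Stokell, Shah and Tibshirani (2021) attains the optimal order of separation for one factor. For several factors, the oracle fit is shown to be a blockwise optimum of its criterion. Nowakowski, Pokarowski and Rejchel (2021) merge Group Lasso estimates and prove consistency in high dimensions under a cone invertibility condition; see also Nowakowski et al. (2023). For orthogonal designs, their sufficient and necessary conditions differ by a factor of 256 times the ratio of the largest to the smallest class size.

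Most recently, Behdin et al. (2026) obtained recovery with many factors for the global solution of a mixed integer program. They assume that the nonzero clusters have comparable sizes, and their separation condition is derived for comparable class sizes. Related results for metric predictors are due to Ke, Fan and Wu (2015) and Wang et al. (2024).

In this article both questions are answered through one explicit function $R$. Let $\Delta$ be the separation between distinct coefficients and $\sigma$ the noise level. We show that, for every sample size,

$$
c\min\Big\{1,R\Big(\frac{\gamma\Delta}{\sigma}\Big)\Big\}\ \le\ \inf_{\text{estimators}}\ \sup_\beta\ P(\text{wrong model})\ \le\ C\,R\Big(\frac{\Delta}{\gamma\sigma}\Big).\tag{2}
$$

The constant $\gamma>1$ depends only on a restricted condition number of the design. It can be taken arbitrarily close to one if the factors are nearly orthogonal. The upper bound is attained by a polynomial-time procedure, and no balance of classes or clusters is needed. Formal statements and proofs are given in the Appendix.

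## 2. Selection and fusion for categorical predictors

Consider the model $y=\alpha\mathbf 1+\sum_{l=1}^pX_l\beta_l+\epsilon$ in $\mathbb R^n$. Factor $l$ has dummy matrix $X_l$ and $k_l\ge2$ levels, with class sizes $n_{li}\ge1$. The error is $\sigma$-sub-Gaussian, that is, $E\exp\langle w,\epsilon\rangle\le\exp(\sigma^2\|w\|^2/2)$ for all $w$.

Let $\mathcal C=\{(l,i,j):\beta_{li}\ne\beta_{lj}\}$. A *cluster* is a maximal set of levels of one factor with equal coefficients. Let $S$ be the set of factors with more than one cluster. For integers $1\le q\le p$ and $s\ge\max(q,2)$, the class $\Theta(q,s,\Delta)$ is defined by

$$
|S|\le q,\qquad \sum_l(\text{number of clusters of factor }l-1)\le s,\qquad |\beta_{li}-\beta_{lj}|\ge\Delta\ \text{ on }\mathcal C.
$$

Let $V_l\subset\mathbb R^n$ consist of the vectors that sum to zero and are constant on each level of factor $l$. Write $P_l$ for the projection onto $V_l$, and $g(i)$ for the value of $g\in V_l$ on level $i$. The centered effect of factor $l$ is $f_l=P_lX_l\beta_l$. The design satisfies $D(r,\kappa)$ if

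$$
\kappa^{-1}\sum_l\|g_l\|^2\le\Big\|\sum_lg_l\Big\|^2\le\kappa\sum_l\|g_l\|^2
$$

whenever $g_l\in V_l$ and at most $r$ of the $g_l$ are nonzero. This condition does not depend on the coding. A single factor satisfies it with $\kappa=1$, whatever its class sizes.

For a set $T$ of levels of one factor, let $n_T$ be the number of observations in $T$, and $\bar v_T$ the mean of $v$ over them. Let $x_T$ be the centered indicator of $T$, so that $h_T:=\|x_T\|^2=n_T(n-n_T)/n$. A nonempty proper set of levels is called a *cut*.

### 2.1. Three sources of error

Put

$$
h_{li}=\frac{n_{li}(n-n_{li})}{n},\qquad h_{lij}=\frac{n_{li}n_{lj}}{n_{li}+n_{lj}},\qquad \tau_a(x)=\max(x-a,\,x/2).
$$

The function in (2) is $R=R_1+R_2+R_3$, where

$$
\begin{aligned}
R_1(d)&=\max_{|U|\le q}\ \sum_{l\in U}\sum_i\exp(-d^2h_{li}/8),\\
R_2(d)&=\max_{\mathcal P}\ \sum_{(l,i,j)\in\mathcal P}\exp(-d^2h_{lij}/8),\\
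R_3(d)&=\min_{0\le a\le\infty}\Big\{q\exp(-a^2/2)+\sum_{l=1}^p\sum_i\exp\big(-\tau_a(d\sqrt{h_{li}})^2/2\big)\Big\}.
\end{aligned}
$$

Here $\mathcal P$ ranges over collections of at most $s$ disjoint pairs of levels, with each pair inside one factor and at most $q$ factors involved. The three terms correspond to misplacing a level, wrongly splitting or fusing an isolated pair, and wrongly including or excluding a factor.

### 2.2. Unordered categories

Given an estimate $v\in V_l$ of $f_l$, sort the levels by $v(i)$. A *run* is a set of consecutive levels in this list. A run is *homogeneous* if every split into a lower part $T$ and an upper part $T'$ satisfies

$$
\bar v_{T'}-\bar v_T\le\Delta/2.
$$

Single levels are homogeneous. Among the homogeneous runs that contain only unassigned levels, take one with the most observations and declare it a cluster. Repeat until all levels are assigned.

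Splitting sorted means goes back to Scott and Knott (1974). Extracting the largest admissible cluster first is the principle of Heyer, Kruglyak and Yooseph (1999). Here this order prevents a small cluster from capturing an extreme member of a large neighbor.

### 2.3. Multiple inputs

Factors are selected before levels are fused. The procedure uses constants $\kappa\ge1$, $\gamma>1$, $\eta\in(0,1/8]$ and an integer $N\ge0$. We measure $y$ and $\Delta$ in units of $\gamma\sigma$, and choose $a\in[0,\infty]$ so that the expression defining $R_3(\Delta)$ is within a factor 3 of its minimum.

For $v,g\in V_l$ define

$$
J_l(g)=\frac1n\sum_{i>j}n_{li}n_{lj}|g(i)-g(j)|,\qquad
\phi_l(v;t)=\max_{g\in V_l,\ \|g\|\le1}\{\langle v,g\rangle-tJ_l(g)\}.
$$

By the optimality conditions, $\phi_l(v;t)$ is the norm of the minimizer of $\frac12\|v-g\|^2+tJ_l(g)$. It therefore measures the size of a nonadaptive all-pairs fusion fit. The score of factor $l$ is

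$$
\psi_l(v)=\max\Big\{\phi_l\big(v;(1-\eta)\Delta\big),\ \max_T\Big[\frac{\langle v,x_T\rangle}{\sqrt{h_T}}-(1-\eta)\tau_a(\Delta\sqrt{h_T})\Big]\Big\},\tag{3}
$$

where $T$ ranges over the cuts of the form $\{i:v(i)>t\}$.

For a set $U$ of factors, let $\hat g_l^U(y)\in V_l$ be the components of the least squares fit on $U$ with an intercept. Set $\hat g_l^U(y)=0$ for $l\notin U$, and put

$$
v_l^U=\hat g_l^U(y)+P_l\Big(y-\sum_j\hat g_j^U(y)\Big),\qquad l=1,\dots,p.
$$

Two operations are used:

- *Enlargement* adds to $U$ the factors $l\notin U$ with $\phi_l(v_l^U;\Delta/(4\kappa))>0$.
- *Selection* replaces $U$ by the set of factors with $\psi_l(v_l^U)>0$.

In either operation, if more than $q$ factors qualify, only the $q$ with the largest values are taken. A *round* consists of $N$ enlargements followed by one selection. Start from $U=\emptyset$, perform $\lceil\log_2(2+8\kappa\|y\|^2/\Delta^2)\rceil$ rounds, and apply Section 2.2 to $v_l^U$ for each $l\in U$. All other factors are excluded. This defines $\hat{\mathcal C}$.

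The alternation of fitting and selection follows Dai and Milenkovic (2009) and Foucart (2011). Using extra forward steps to allow any condition number is an idea found in Zhang (2011). Gao and Zhang (2022) obtain sharp thresholds by iteration in other discrete problems. The score (3) is what adapts this scheme to factors: it detects a single deviating level, and it also grows in proportion to $\|f_l\|$.

### 2.4. Refitting and computational issues

As in Gertheiss and Tutz (2010), the coefficients are finally refitted by least squares on the selected model. When $\hat{\mathcal C}=\mathcal C$, the result is exactly the oracle estimate.

Each operation needs one least squares fit and $p$ convex quadratic programs. Clustering factor $l$ takes $O(k_l^3)$ steps. A suitable $a$ is found by bisection, because one term in $R_3$ decreases in $a$ and the other increases. The total cost is polynomial in $n$, $p$ and $\log(2+\|y\|/\Delta)$. The number of clusters is not an input.

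## 3. Examples

### 3.1. One factor with arbitrary class sizes

Take one factor with $k$ levels and no restriction on its partition. Uniformly consistent clustering is possible if

$$
\sum_{i=1}^k\exp\Big(-\frac{n_i\Delta^2}{(16+\varepsilon)\sigma^2}\Big)\to0\tag{4}
$$

for some $\varepsilon>0$. The same condition with $16-\varepsilon$ is necessary (Proposition 3). Thus (4) replaces the assumptions of fixed $k$, fixed coefficients and $n_i/n\to c_i>0$.

### 3.2. Many balanced factors

Suppose the factors are nearly orthogonal, each with $k$ levels of about equal size. The threshold is then $\Delta_*$, given by

$$
\frac{n\Delta_*^2}{k\sigma^2}=\max\Big\{\frac{8k}{k-1}\log(qk),\ \ 16\log s,\ \ \frac{2k}{k-1}\big(\sqrt{\log(pk)}+\sqrt{\log q}\big)^2\Big\}.\tag{5}
$$

Each term can dominate. For $q=1$, $p=k^u$, $s=k^w$ with $0<w\le1$, and $k\to\infty$, the right side is asymptotic to $\max\{8,16w,2+2u\}\log k$. The first term has the form known from Gaussian mixtures [Chen and Yang (2021)], and the third the form known from variable selection [Butucea et al. (2018)].

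For independent uniformly distributed factors, (5) applies once $n\gg qk\log(pk)$; see Proposition 4. Since $D(q,\kappa)$ forces $n>q(k-1)$, this is within a logarithmic factor of the smallest sample size compatible with the design condition.

### 3.3. Comparison of methods

For one balanced factor with $m$ observations per level, write $m\Delta^2/\sigma^2=A\log k$. Nowakowski, Pokarowski and Rejchel (2021) list the sufficient values $A=420$ for SCOPE, $128$ for their own method, and $32$ for that of Maj-Kańska et al. They prove that $A\ge1/2$ is necessary. By (5), the critical value is $16$ for unrestricted partitions and $8$ for boundedly many clusters.

The adaptive penalty (1) needs much more. With only three clusters, it requires $m\Delta^2/\sigma^2$ to be at least of order $k$, even if $\lambda$ is chosen with knowledge of the truth (Proposition 5). This quantifies, for adaptive weights, a weakness of all-pairs penalties discussed by Stokell et al. (2021).

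## 4. Summary and discussion

The oracle property for the fusion of categories has been extended to arbitrary class sizes and to growing numbers of factors and levels. The separation required is optimal up to a constant for designs with bounded restricted condition number. For nearly orthogonal designs the constant is optimal as well.

The exact constant for strongly dependent factors remains open. The procedure takes $\sigma$, $q$ and $\Delta$ as inputs, although $\Delta$ can be chosen from the design to make the upper bound in (2) small. We have not used any ordering of the levels, and we have not studied numerical performance.

## Appendix

### Oracle properties

**Proposition 1.** *Consider any of the following cases.*

1. *$\gamma>1$ is arbitrary, $N=0$, and $\kappa>1$ and $\eta$ are suitable constants depending on $\gamma$.*
2. *$\kappa\ge1$ is arbitrary, $\eta=1/8$, and $N$ and $\gamma$ are suitable constants depending on $\kappa$.*
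3. *$q=p$, $\gamma>\sqrt\kappa$ is arbitrary, and the rounds are replaced by setting $U=\{1,\dots,p\}$.*

*Suppose $D((N+3)q,\kappa)$ holds and $\beta\in\Theta(q,s,\Delta)$. Then:*

*(a) $P(\hat{\mathcal C}\ne\mathcal C)\le C\,R(\Delta/(\gamma\sigma))$, where $C$ depends only on $\kappa$ and $\gamma$.*

*(b) Suppose this bound tends to zero, $q/\min_{l,i}n_{li}\to0$, and the errors are i.i.d. from a fixed nondegenerate distribution. Let $\theta$ be a linear combination of differences $\beta_{li}-\beta_{lj}$ whose oracle least squares estimate has standard deviation $\varsigma>0$. Then its refitted estimate satisfies $(\hat\theta-\theta)/\varsigma\to_dN(0,1)$.*

**Remarks.** The setting of Proposition 1 of Gertheiss and Tutz (2010) is case 3 with $p=\kappa=1$. There one may use any $\Delta_n\to0$ with $n\Delta_n^2\to\infty$. Finite error variance suffices in that setting, because (9) below holds as soon as $\|z\|_\infty<\Delta_n/4$.

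**Proof of Proposition 1.** We use the units of Section 2.3, so $\sigma=1/\gamma$. Put $\delta=\kappa-1$ and $\nu=\delta\sqrt\kappa\,\sigma$. In cases 1 and 2 the constants will satisfy

$$
\sigma\le1-4\eta,\qquad \sqrt\kappa\,\sigma\le1-\eta,\qquad 48\nu\le\eta,\qquad\text{and, if }N\ge1,\quad 16\kappa(\sigma+6\nu)\le1.\tag{6}
$$

Write $R=3R(\Delta)$ and $\tau=\tau_a$. We may assume that $R$ is below a small constant depending on $\eta$, since otherwise (a) is trivial.

Let $\mu_T=\Delta\sqrt{h_T}$, $\mu_{li}=\Delta\sqrt{h_{li}}$ and $\mu_l=\min_i\mu_{li}$. The rarest level attains this minimum. Every cut of factor $l$ has $\mu_T\ge\mu_l$, and every $v\in V_l$ has $\|v\|_\infty\le\Delta\|v\|/\mu_l$. The ratio $\tau(x)/x$ is nondecreasing and lies in $[1/2,1]$. In particular, $\sum_{l,i}\exp(-\mu_{li}^2/2)\le R$.

Define

$$
J^*(v)=\max_T\frac{\langle v,x_T\rangle}{h_T}=\max_T(\bar v_T-\bar v_{T^c})\le2\|v\|_\infty,
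$$

with the maximum over all cuts. Any $g\in V_l$ equals $\sum_jd_jx_{T_j}$, where the $T_j$ are its upper level sets and $d_j>0$. Then $J_l(g)=\sum_jd_jh_{T_j}$. Also, $\|g\|^2=n^{-1}\sum_{i>j}n_{li}n_{lj}(g(i)-g(j))^2$. These identities give

$$
|\langle v,g\rangle|\le J^*(v)J_l(g),\qquad \Delta J_l(f_l)\le\|f_l\|^2,\qquad \|f_l\|\ge\mu_l\ \ (l\in S).\tag{7}
$$

Consequently, if $w,e\in V_l$ and $J^*(w)\le t-t'$ with $t'>0$, then

$$
\phi_l(w+e;t)\le\|e\|,\qquad\text{and}\qquad \phi_l(w+e;t)>0\ \Rightarrow\ \|e\|>\frac{t'\mu_l}{2\Delta}.\tag{8}
$$

*Step 1: clustering.* Fix a nonrandom $U\supseteq S$ with $|U|\le q$. We show that Section 2.2 recovers the partitions of all factors in $U$ with probability at least $1-CR$. For $l\in U$ we have $v_l^U=f_l+z_l$, where $z_l$ is sub-Gaussian with parameter $\sqrt\kappa\sigma\le1-\eta$. We drop the index of $z$.

A *window* is a union of one or more true clusters of one factor that are consecutive in the order of their coefficients. Consider the event that

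$$
\|z\|_\infty<\Delta/2\qquad\text{and}\qquad|\bar z_T-\bar z_{T'}|<\Delta/2\tag{9}
$$

for all windows $W$ and all disjoint nonempty $T,T'\subset W$ with $n_T+n_{T'}\ge n_W/3$.

On this event the true clusters are homogeneous runs and appear in their true order. Suppose inductively that only true clusters have been extracted, and let $B$ be the next run chosen. Every remaining true cluster $A$ has $n_A\le n_B$. The clusters met by $B$ form a window $W$, and all but the two outer ones lie inside $B$. Hence $n_W\le3n_B$.

If $B$ met two or more clusters, splitting it at a cluster boundary would give a mean difference above $\Delta/2$, by (9). So $B$ lies in one cluster $A$, and $n_B\ge n_A$ gives $B=A$.

It remains to bound the probability that (9) fails. Put $\omega_{li}=\exp(-\Delta^2n_{li}/8)$, so that $\sum_{l\in U}\sum_i\omega_{li}\le R$. With probability at least $1-2R$, all factors in $U$ have $\|z\|_\infty\le(1-\eta)\Delta/2$. Let $m_0=\lceil12/\eta^2\rceil$.

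First take a window with between $2$ and $m_0$ levels, and let $i,j$ be its two rarest levels. Since $1/n_T+1/n_{T'}\le1/h_{lij}$, this window violates the second part of (9) with probability at most $2\cdot3^{m_0}\exp(-\Delta^2h_{lij}/8)$.

Classify these windows by their number $b$ of clusters and by the rank of their first cluster modulo $b$. There are at most $m_0^2$ classes. Within a class the windows are disjoint, and there are at most $s+q\le2s$ of them. Their total contribution is therefore at most $4m_0^23^{m_0}R_2(\Delta)$.

Now take a window with $m>m_0$ levels and rarest level $i$. One of $T,T'$ has at least $n_W/6$ observations, and the mean of $z$ over the other is at most $(1-\eta)\Delta/2$ in absolute value. So it suffices that $|\bar z_T|<\eta\Delta/2$ whenever $T\subset W$ and $n_T\ge n_W/6$. This fails with probability at most

$$
2^{m+1}\exp(-\eta^2\Delta^2n_W/48)\le2^{m+1}\omega_{li}^{\eta^2m/6}\le2\omega_{li}\big(2R^{\eta^2/12}\big)^m\le2^{1-m}\omega_{li}.
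$$

A level belongs to at most $m$ windows with $m$ levels. Summation thus gives at most $CR$.

This proves (a) in case 3, with $\eta=\min(1/8,1-\sqrt\kappa/\gamma)$. For the other cases it remains to show that the rounds end with $U=S$.

*Step 2: the marginal noise.* Let $\xi_l=P_l\epsilon$. For $l\in S$, let $T_l$ be the cluster with the largest coefficient. We claim that, with probability at least $1-CR$, the following bounds hold. For all factors $l$ and all their cuts $T$,

$$
\frac{\langle\xi_l,x_T\rangle}{\sqrt{h_T}}\le(1-3\eta)\tau(\mu_T),\qquad\|\xi_l\|_\infty\le\sigma\Delta.\tag{10}
$$

For all $l\in S$,

$$
\|\xi_l\|_\infty\le\frac{\sigma\Delta}2,\qquad
\frac{\langle\xi_l,f_l\rangle}{\|f_l\|}\ge-\frac{\mu_l}2,\qquad
\frac{\langle\xi_l,x_{T_l}\rangle}{\sqrt{h_{T_l}}}\ge\tau(\mu_{T_l})-\mu_{T_l}.\tag{11}
$$

Since $x-\tau(x)=\min(a,x/2)$, the bounds (11) fail with probability at most $4R_1(\Delta)+q\exp(-a^2/2)$. The second bound in (10) fails with probability at most $2R$.

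For the first bound in (10), we use two-sided tails and restrict to $n_T\le n/2$. By (6), each such cut contributes at most $2\exp(-\tau(\mu_T)^2/(2(1-\eta)))$. Put $u_{li}=\exp(-\tau(\mu_{li})^2/2)$, so that $\sum_{l,i}u_{li}\le R$.

If $n_T\le\eta n$, then $h_T\ge(1-\eta)\sum_{i\in T}h_{li}$, and $h_T\ge h_{li}$ for $i\in T$. Monotonicity of $\tau(x)/x$ gives $\tau(\mu_T)^2\ge(1-\eta)\sum_{i\in T}\tau(\mu_{li})^2$. These cuts of factor $l$ contribute at most $2\{\prod_i(1+u_{li})-1\}\le4\sum_iu_{li}$.

If $\eta n<n_T\le n/2$, let $i$ be the rarest level. Then $h_T\ge\max(1,\eta k_l/2)h_{li}$, so these cuts contribute at most $2^{k_l+1}u_{li}^{\max(1,\eta k_l/2)}$. For $k_l\le4/\eta$ this is at most $Cu_{li}$. For larger $k_l$ it is at most $2u_{li}(2R^{\eta/4})^{k_l}\le2u_{li}$. The claim follows.

*Step 3: all fitted models at once.* Let $X:\bigoplus_lV_l\to\mathbb R^n$ be the summation map and $G=X^TX$. Define

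$$
M(U)=\sum_{l\in S\setminus U}\|f_l\|^2,\qquad L(U)=M(U)+\sum_{l\in U\setminus S}\mu_l^2,\qquad H(U)=\|Xf-X\hat g^U(Xf)\|^2.
$$

Write $\|e\|_{(q)}^2=\max_{|F|\le q}\sum_{l\in F}\|e_l\|^2$. Only sets with $|U|\le(N+1)q$ occur. For these, $M(U)/\kappa\le H(U)\le\kappa M(U)$.

From $v^U=X^Ty+(I-G)\hat g^U(y)$ we obtain

$$
v^U=f+\xi+b^U+\zeta^U,\qquad b^U=(I-G)\big(\hat g^U(Xf)-f\big),\qquad\zeta^U=(I-G)\hat g^U(\epsilon).
$$

Principal blocks of $I-G$ on at most $(N+3)q$ factors have norm at most $\delta$. Hence $\|b^U\|_{(q)}^2\le\delta^2\kappa H(U)$, and the restriction of $\zeta^U$ to any $q$ factors is $\nu$-sub-Gaussian.

We claim that, with probability at least $1-CR$, every such $U$ admits a decomposition in $\bigoplus_lV_l$ of the form

$$
\zeta^U=u^U+e^U,\qquad\max_l\|u_l^U\|_\infty\le6\nu\Delta,\qquad\|e^U\|_{(q)}^2\le8\nu^2L(U).\tag{12}
$$

This is trivial if $\nu=0$. Otherwise, for $j=(l,i)$ put $Z_j=\sqrt{n_{li}}\,\zeta_l^U(i)/\nu$. If $\mathcal I$ is a set of levels from at most $q$ factors, then $Z_{\mathcal I}$ is $1$-sub-Gaussian. With an independent standard normal vector $g$,

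$$
E\exp(\|Z_{\mathcal I}\|^2/4)=E\exp(\langle g,Z_{\mathcal I}\rangle/\sqrt2)\le E\exp(\|g\|^2/4)=2^{|\mathcal I|/2}.
$$

Let $Y_U$ be the maximum of $\sum_{j\in\mathcal I}(Z_j^2-4\mu_j^2)$ over the nonempty sets $\mathcal I$ of this kind. Then

$$
E\exp(Y_U/4)\le\prod_j\big(1+\sqrt2\exp(-\mu_j^2)\big)-1\le3R.
$$

Moreover, $\sum_U\exp(-L(U))\le\prod_l(1+\exp(-\mu_l^2))\le2$. By Markov's inequality, $Y_U\le4L(U)$ holds for all $U$ with probability at least $1-6R$.

Let $e^U$ be the part of $\zeta^U$ on the levels with $Z_j^2>8\mu_j^2$, and let $u^U$ be the remainder. Center both within each factor. On the former levels $Z_j^2\le2(Z_j^2-4\mu_j^2)$, and on the latter $|\zeta_l^U(i)|\le3\nu\Delta$. This proves (12).

From now on assume (10)–(12), and write $w=\xi+u^U$.

*Step 4: selection.* Let $U^+$ be the set selected from $U$. Put $e=b^U+e^U$ and $\psi_l=\psi_l(v_l^U)$, so that $v^U=f+w+e$. By (6) and (12), $\|u_l^U\|_\infty\le\eta\Delta/8$ and $J^*(u_l^U)\le\eta\Delta/4$.

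For $l\notin S$, (10) gives $\langle w_l,x_T\rangle/\sqrt{h_T}\le(1-2\eta)\tau(\mu_T)$ for every cut. Thus $J^*(w_l)\le(1-2\eta)\Delta$, and each square bracket in (3) is at most $\|e_l\|-\eta\mu_l/2$. With (8), this gives

$$
\psi_l\le\|e_l\|,\qquad\text{and}\qquad\psi_l>0\ \Rightarrow\ \|e_l\|>\eta\mu_l/2\qquad(l\notin S).\tag{13}
$$

For $l\in S$ we claim that

$$
\psi_l\ge\frac{\eta^2}8\|f_l\|-\|e_l\|.\tag{14}
$$

If $\|f_l\|\ge2\mu_l/\eta$, insert $g=f_l/\|f_l\|$ into $\phi_l$. By (7) and (11),

$$
\psi_l\ge\|f_l\|-\frac{\mu_l}2-\frac\eta4\|f_l\|-\|e_l\|-(1-\eta)\|f_l\|\ge\frac\eta2\|f_l\|-\|e_l\|.
$$

Now let $\|f_l\|<2\mu_l/\eta$. Since $\psi_l\ge0$, we may assume $\|e_l\|<\eta\mu_l/4$. Then $\|e_l\|_\infty<\eta\Delta/4$, so $\|w_l+e_l\|_\infty<\Delta/2$. Hence $T_l$ is among the cuts in (3). By (11), its bracket is at least

$$
\eta\tau(\mu_{T_l})-\eta\mu_{T_l}/4-\|e_l\|\ge\eta\mu_l/4-\|e_l\|.
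$$

This proves (14).

If a factor in $S\setminus U^+$ has a positive score, then $|U^+|=q\ge|S|$. In that case $U^+\setminus S$ has at least as many members as $S\setminus U^+$, all with scores at least as large. So in every case, by (13),

$$
\sum_{l\in S\setminus U^+}\psi_l^2\le\sum_{l\in U^+\setminus S}\psi_l^2\le\|e\|_{(q)}^2.
$$

Now (14) gives $M(U^+)\le256\eta^{-4}\|e\|_{(q)}^2$, and (13) gives $\sum_{U^+\setminus S}\mu_l^2\le4\eta^{-2}\|e\|_{(q)}^2$. Therefore

$$
L(U^+)\le520\,\eta^{-4}\big\{\delta^2\kappa H(U)+8\nu^2L(U)\big\}.\tag{15}
$$

*Step 5: enlargement.* Suppose $N\ge1$ and $F$ is added to $U$. Abbreviate $L,M,H$ for their values at $U$. Put $t=\Delta/(4\kappa)$, $\rho=Xf-X\hat g^U(Xf)$, $g_l=P_l\rho$ and $\phi_l=\phi_l(v_l^U;t)$. For $l\notin U$ we have $v_l^U=g_l+w_l+e_l^U$. By (6), (10) and (12), $J^*(w_l)\le t/2$ and $\varepsilon:=\|e^U\|_{(q)}\le\sqrt L$.

For $l\in F$, (8) gives $\mu_l\le16\kappa\|g_l+e_l^U\|$. Since $\sum_F\|g_l\|^2\le\kappa H\le\kappa^2L$, it follows that

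$$
L(U\cup F)\le\Lambda L(U),\qquad\Lambda=1025\kappa^4.\tag{16}
$$

Next, $\sum_{S\setminus U}\langle g_l,f_l\rangle=H$. Inserting $f_l/\|f_l\|$ into $\phi_l$ and using (7), we find

$$
\sum_{l\in S\setminus U}(\phi_l+\|e_l^U\|)\|f_l\|\ge H-\frac{3t}{2\Delta}M\ge\frac H2.
$$

By the choice of $F$ and (8),

$$
\Big(\sum_{S\setminus U}\phi_l^2\Big)^{1/2}\le\Big(\sum_F\phi_l^2\Big)^{1/2}\le\Big(\sum_F\|g_l\|^2\Big)^{1/2}+\varepsilon.
$$

Cauchy–Schwarz and $M\le\kappa H$ now give $(\sum_F\|g_l\|^2)^{1/2}+2\varepsilon\ge\sqrt{H/(4\kappa)}$. Thus $\sum_F\|g_l\|^2\ge H/(8\kappa)-4\varepsilon^2$, and

$$
H(U\cup F)\le\Big\|\rho-\frac1\kappa\sum_Fg_l\Big\|^2\le H-\frac1\kappa\sum_F\|g_l\|^2\le\Big(1-\frac1{8\kappa^2}\Big)H+32\nu^2L.\tag{17}
$$

*Step 6: constants and termination.* In case 1, take $\eta=\min\{1/8,(1-1/\gamma)/4\}$. If $\kappa$ is close enough to one, then (6) holds, and (15) with $H\le\kappa L$ shows that each round halves $L$.

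In case 2, let $\tilde U$ result from $U$ by $N$ enlargements. By (16) and (17),

$$
L(\tilde U)\le\Lambda^NL(U),\qquad H(\tilde U)\le\Big\{\kappa\Big(1-\frac1{8\kappa^2}\Big)^N+32N\nu^2\Lambda^N\Big\}L(U).
$$

Choose $N$ large. Then choose $\gamma$ large, which makes $\sigma$ and $\nu$ small. Again (6) holds, and (15) applied to $\tilde U$ shows that each round halves $L$.

If $S\ne\emptyset$, then $\langle\epsilon,Xf\rangle\ge-\|Xf\|^2/2$ except with probability at most $\exp(-\|Xf\|^2/(8\sigma^2))\le R$. On this event $\|Xf\|\le2\|y\|$, so $L(\emptyset)\le4\kappa\|y\|^2$. This bound is trivial if $S=\emptyset$.

After the prescribed number of rounds, $L(U)<\Delta^2/2\le\min_l\mu_l^2$, which forces $U=S$. Step 1, applied to the nonrandom set $S$, completes the proof of (a).

For (b), the refit equals the oracle estimate with probability tending to one. The oracle error has the form $\langle x,\epsilon\rangle$, where $x=\sum_{l\in S}x_l$ and $x_l\in V_l$. By Cauchy–Schwarz and the design condition,

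$$
\|x\|_\infty^2\le\frac{\kappa q}{\min_{l,i}n_{li}}\|x\|^2.
$$

Lindeberg's theorem gives the result. ∎

### A lower bound for all estimators

**Proposition 2.** *Suppose $\epsilon\sim N(0,\sigma^2I)$, $D(2,\kappa)$ holds, and $\gamma>\sqrt\kappa$. There is $c=c(\kappa,\gamma)>0$ such that every estimator $\tilde{\mathcal C}$ satisfies*

$$
\sup_{\alpha,\ \beta\in\Theta(q,s,\Delta)}P(\tilde{\mathcal C}\ne\mathcal C)\ge c\min\{1,R(\gamma\Delta/\sigma)\}.
$$

**Remarks.** Together with Proposition 1, this proves (2). We use the inequality of Slepian (1962): for a centered normal vector with unit variances, $P(Z_j\le t_j\text{ for all }j)$ does not decrease when the correlations increase.

**Proof of Proposition 2.** Take $\sigma=1$. We first treat an auxiliary problem. Let $x_j$, $j\in\mathcal J$, be finitely many vectors with norms $\mu_j>0$ and pairwise cosines at most $1-1/\kappa$. Suppose that $y=x_0+\sum_{j\in\mathcal I}x_j+\epsilon$, where $|\mathcal I|\le r$ for an integer $r\ge1$.

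We claim that, for some $a\in[0,\infty]$, every estimator of $\mathcal I$ has maximal error probability at least

$$
c\min\Big\{1,\ r\exp(-\gamma^2a^2/2)+\sum_j\exp\big(-\gamma^2\tau_a(\mu_j)^2/2\big)\Big\},\tag{18}
$$

and that one may take $a=\infty$ when $r\ge2|\mathcal J|$.

Put $Z_j=\langle\epsilon,x_j\rangle/\mu_j$. Compare these variables with $\kappa^{-1/2}W_j+(1-1/\kappa)^{1/2}W_0$, where the $W$'s are independent standard normal. Slepian's inequality and restriction to $W_0\ge0$ give, for $A\subset\mathcal J$,

$$
P(Z_j>t_j\text{ for some }j\in A)\ge\frac12\Big(1-\prod_{j\in A}\Phi(\sqrt\kappa\,t_j)\Big)\ge c\min\Big\{1,\sum_{j\in A}\exp\big(-\gamma^2(t_j)_+^2/2\big)\Big\}.\tag{19}
$$

The last inequality uses $\gamma>\sqrt\kappa$. The same bound holds for $-Z$.

Let $\pi_j=\min\{1,\exp(a\mu_j-\mu_j^2/2)\}$. If $r\ge2|\mathcal J|$, take $a=\infty$. Otherwise choose $a\in\mathbb R$ with $\sum_j\pi_j=r/2$. Let $Q$ include each $j$ in $\mathcal I$ independently with probability $\pi_j/(1+\pi_j)$. Markov's inequality gives $Q(|\mathcal I\setminus\{j\}|<r)\ge1/2$, so

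$$
Q(j\notin\mathcal I,\ |\mathcal I|<r)\ge1/4,\qquad Q(j\in\mathcal I,\ |\mathcal I|\le r)\ge\pi_j/4.\tag{20}
$$

As the prior, use $Q$ conditioned on $|\mathcal I|\le r$. Conditioning only increases the probabilities in (20). The Bayes rule chooses a posterior mode, so it errs whenever another admissible set has larger posterior probability than the true one.

Adding $j\notin\mathcal I$ increases the posterior probability if $|\mathcal I|<r$ and

$$
Z_j>\mu_j/2-\mu_j^{-1}\log\pi_j=\tau_a(\mu_j).
$$

Let $\Omega$ be the sum over $j$ in (18). For $0\le x\le\Omega$ we have $\min(1,x)\ge x\min(1,\Omega)/\Omega$. Hence (19) and (20) bound the Bayes error below by $c\min(1,\Omega)$.

Removing $j\in\mathcal I$ increases the posterior probability if $-Z_j>\min(\mu_j/2,a)$, and in particular if $-Z_j>a$. For finite $a$, (20) gives $E|\mathcal I|\ge r/8$. Since $\min(1,|\mathcal I|x)\ge(|\mathcal I|/r)\min(1,rx)$, the Bayes error is also at least $c\min\{1,r\exp(-\gamma^2a_+^2/2)\}$. If $a<0$, this bound is a constant, and (18) holds with $a=0$. Otherwise the two bounds together give (18).

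We apply (18) three times. By $D(2,\kappa)$, vectors from different spaces $V_l$ have cosine at most $1-1/\kappa$.

For $R_3$, let $\mathcal J$ contain all levels except one most frequent level of each factor. Take $x_0=0$, $x_{(l,i)}=\Delta x_{\{i\}}$ and $r=q$. Cosines within a factor are negative. All resulting models lie in $\Theta(q,s,\Delta)$, and $\mathcal C$ determines $\mathcal I$. The omitted levels have the largest $h_{li}$ in their factors, so they carry at most half of the sum. Since $\gamma\tau_a(x)=\tau_{\gamma a}(\gamma x)$, we obtain the lower bound $c\min\{1,R_3(\gamma\Delta)\}$.

For $R_1$, restrict this set $\mathcal J$ to a maximizing set of factors, and take $r=2|\mathcal J|$.

For $R_2$, keep the (at most) $\lfloor s/2\rfloor$ largest terms of a maximizing collection. They carry at least a third of its sum. Let $x_0$ give both levels of the $b$th pair the coefficient $3b\Delta$, and all other levels zero. For the pair $(l,i,j)$ use the vector

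$$
\Delta\,\frac{n_{lj}\mathbf 1_i-n_{li}\mathbf 1_j}{n_{li}+n_{lj}}\in V_l,
$$

where $\mathbf 1_i$ is the indicator of level $i$. It has squared norm $\Delta^2h_{lij}$ and separates the two levels by $\Delta$. Within a factor these vectors are orthogonal. Every choice of pairs to split gives a model in $\Theta(q,s,\Delta)$, and different choices give different partitions. Take $r=2|\mathcal J|$.

The largest of the three bounds proves the proposition. ∎

### Explicit thresholds

**Proposition 3.** *Let the errors be $N(0,\sigma^2I)$.*

*(a) Let $p=q=1$ and $s=k$. Under (4), the procedure is uniformly consistent on $\Theta(1,k,\Delta)$. If any estimator is uniformly consistent, then (4) holds with $16-\varepsilon$ in place of $16+\varepsilon$, for every $\varepsilon\in(0,16)$.*

*(b) Let $k_l=k$, $n_{li}=(1+o(1))n/k$ uniformly, $s\le qk$ and $pk\to\infty$. Suppose $D(3q,1+o(1))$ holds, and fix $\varepsilon\in(0,1)$. If $\Delta\ge(1+\varepsilon)\Delta_*$, the procedure is uniformly consistent for suitable constants. If $\Delta\le(1-\varepsilon)\Delta_*$, the maximal error probability of every estimator stays bounded away from zero.*

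**Proof.** By Propositions 1 and 2, with $\gamma$ close to one, it suffices to decide when $R(d)\to0$.

(a) Order the classes so that $n_1\le\dots\le n_k$, and put $\omega_i=\exp(-d^2n_i/16)$. We have $h_i\ge n_i/2$ for $i<k$, the largest $h_i$ is $h_k$, and $\min(n_i,n_j)/2\le h_{ij}\le\max(n_i,n_j)/2$. Hence $R_3\le R_1\le2\sum_i\omega_i$ and $R_2\le\sum_i\omega_i$.

Conversely, $R_1\ge\omega_1^2$, and pairing consecutive levels gives $R_2\ge\frac12\sum_{i\ge2}\omega_i$. So $R(d)\to0$ exactly when $\sum_i\omega_i\to0$.

(b) Uniformly, $h_{li}\sim n(k-1)/k^2$ and $h_{lij}\sim n/(2k)$. The sum $R_1$ has $qk$ terms, and $R_2$ has between $s/3$ and $s$ terms.

Suppose $d$ exceeds $\Delta_*/\sigma$ by a fixed factor greater than one. Then $d^2n/k\to\infty$, and the first two terms of (5) give $R_1,R_2\to0$. Taking $a=\sqrt{2\log q}+\varepsilon'\sqrt{2\log(pk)}$ with small fixed $\varepsilon'>0$ gives $R_3\to0$.

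Suppose instead that $d$ is below $\Delta_*/\sigma$ by a fixed factor. If the first or second term in (5) is the maximum, then eventually $R_1\ge1$ or $R_2\ge1/3$. If the third is, then $d\sqrt{h_{li}}\le\sqrt{2\log(pk)}+\sqrt{2\log q}$. For $a\le\sqrt{2\log q}$, the first term in $R_3$ is at least one. For larger $a$, every $\tau_a(d\sqrt{h_{li}})$ is at most $\sqrt{2\log(pk)}$, so the second term is at least one. ∎

### Random designs

**Proposition 4.** *Let all $np$ level labels be independent, with factor $l$ taking level $i$ with probability $\pi_{li}$. Put $m=n\min_{l,i}\pi_{li}$, $K=\sum_lk_l$ and $x=\{r\log(K/\varepsilon)/m\}^{1/2}$, where $r\ge1$ and $0<\varepsilon\le1/2$. There are absolute constants $c,C>0$ such that, if $x\le c$, then with probability at least $1-\varepsilon$ both $D(r,1+Cx)$ and $\max_{l,i}|n_{li}/(n\pi_{li})-1|\le Cx$ hold.*

**Remarks.** Two standard inequalities are used.

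- Let $Z$ be a sum of independent centered $d_1\times d_2$ matrices, each of norm at most $b$. Put $v=\max(\|EZZ^T\|,\|EZ^TZ\|)$ and $\ell=\log(d_1+d_2)$. Then $E\|Z\|\le\sqrt{2v\ell}+b\ell/3$ [Tropp (2015), Theorem 6.1.1].
- Let $Z$ be a supremum of sums $\sum_jF_j(Y_j)$, with the $Y_j$ independent. Suppose that, for each sum, the squared ranges of its terms add up to at most $v$. Then $P(Z\ge EZ+t)\le\exp(-t^2/(4v))$ [Wainwright (2019), Theorem 3.26].

**Proof of Proposition 4.** The statement about class sizes follows from Chernoff's bound, with failure probability $\varepsilon/2$.

Let the columns of $B_l$ be an orthonormal basis of the centered functions in $L^2(\pi_l)$, evaluated at the observations and divided by $\sqrt n$. Put $B_0=\mathbf 1/\sqrt n$. Each row of each $B_l$ has squared norm at most $1/m$. The bound on class sizes implies $\|B_l^TB_l-I\|\le Cx$.

Fix disjoint sets $A\subset\{0,\dots,p\}$ and $A'\subset\{1,\dots,p\}$ with $|A|+|A'|\le r+1$. Condition on $B_A$, and put $b=\max(1,\|B_A\|)$ and $Z=\|B_A^TB_{A'}\|$. The matrix $B_A^TB_{A'}$ is a sum over observations of independent centered terms of norm at most $2r/m$. Its variance parameter is at most $2rb^2/m$. Hence $EZ\le Cbx$.

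We can also write

$$
Z=\sup_{\|u\|=\|w\|=1}\ \sum_{t=1}^n\sum_{l\in A'}(B_Au)_t(B_lw_l)_t.
$$

Each term depends on one label, and the squared ranges add up to at most $4b^2/m$. There are at most $(2p+3)^{r+1}\le K^{Cr}$ pairs $(A,A')$. By the second inequality and a union bound, $Z\le Cbx$ holds for all of them with probability at least $1-\varepsilon/2$.

Let $\delta=\max_{|U|\le r+1}\|B_U^TB_U-I\|$. By the usual decoupling identity, the off-diagonal part of $\|B_Uw\|^2$ is four times the average of $\langle B_Aw_A,B_{A'}w_{A'}\rangle$ over all splits of $U$. By symmetry, index $0$ can be placed in $A$. Thus $\delta\le Cx\sqrt{1+\delta}$, and so $\delta\le C'x$.

Finally, each $g_l\in V_l$ is the centered version of some $B_lw_l$. For at most $r$ factors,

$$
\Big\|\sum_lg_l\Big\|^2=\min_{w_0}\Big\|B_0w_0+\sum_lB_lw_l\Big\|^2\in[1-\delta,1+\delta]\sum_l\|w_l\|^2.
$$

The same holds for each factor separately, which gives $D(r,(1+\delta)/(1-\delta))$. ∎

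### Adaptive weights based on least squares

**Proposition 5.** *Consider one factor with $k\to\infty$ levels, $m$ observations per level and normal errors. If $m\Delta^2/\sigma^2=o(k)$, there are $\beta\in\Theta(1,2,\Delta)$ for which the probability that penalty (1) gives the true partition for some $\lambda\ge0$ tends to zero.*

**Proof.** Rescale so that the class means $v_i$ have variance one. After rescaling $\lambda$, the fitted means $b_i$ minimize

$$
\frac12\sum_i(v_i-b_i)^2+\lambda\sum_{i>j}w_{ij}|b_i-b_j|,\qquad w_{ij}=|v_i-v_j|^{-1}.
$$

Choose $d\ge\Delta$ with $\log k\ll d^2\ll k$. Give level 1 the mean $d$, levels 2 and 3 the mean $-3d$, and all other levels the mean zero. With probability tending to one, all class means have errors that are uniformly $o(d)$. Suppose that this holds and that the fitted partition is correct.

All $b_i$ lie between $\min_jv_j$ and $\max_jv_j$, since clipping would otherwise reduce the criterion. Stationarity in $b_1$ therefore gives

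$$
(4+o(1))d\ge|v_1-b_1|\ge\lambda\Big(\sum_{j\ge4}w_{1j}-w_{12}-w_{13}\Big)=(1+o(1))\frac{\lambda k}d.
$$

So $\lambda\le(4+o(1))d^2/k$. Since $b_2=b_3$, subtracting their stationarity conditions gives

$$
|v_2-v_3|\le\frac{2\lambda}{|v_2-v_3|}+\lambda\sum_{j\ne2,3}|w_{2j}-w_{3j}|\le\frac{2\lambda}{|v_2-v_3|}+\Big(\frac49+o(1)\Big)|v_2-v_3|.
$$

Here we used $|w_{2j}-w_{3j}|\le|v_2-v_3|w_{2j}w_{3j}$. It follows that $(v_2-v_3)^2\le4\lambda\le17d^2/k$ for large $k$. As $v_2-v_3\sim N(0,2)$ and $d^2/k\to0$, this event has probability tending to zero. ∎
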